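# The Dimension Cost of Approximate Restricted Isometry in Sparse Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Nelson, Karaletsos and Locatello (2026) prove identifiability of sparse autoencoders (SAEs) under an approximate restricted isometry property (aRIP), which constrains the dictionary only on unions of two observed supports. We ask how many dimensions this relaxation saves, and answer the question for every family of supports. The simplest design gives some concepts private coordinates and the others random directions. No dictionary improves on its dimension by more than a factor $O(\log\frac{1}{\delta(1-\delta)})$, where $\delta$ is the aRIP level. Our upper and lower bounds are each attained, up to a constant, at every $\delta$. For fixed $\delta$, the optimal dimension is $\Theta(k+\log|\mathcal S|)$ for every family $\mathcal S$ of supports of size $k$. The standard measurement bound of model-based compressed sensing is therefore tight for every model. We also characterize the dimension when aRIP may fail on rare pairs, and derive a floor on reconstruction error that holds at every width.

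## 1 Introduction

An SAE writes a representation in $\mathbb R^N$ as a combination of a few atoms from a dictionary of $K$ concepts. The restricted isometry property (RIP) makes such codes stable by requiring every small set of atoms to be nearly orthonormal. Most small sets never fire, however. Nelson et al. (2026) therefore impose the condition only on unions of two supports that occur in the data. They prove identifiability under this condition, together with richness, diversity and small error, and they encourage it with a regularizer.

This raises a question about capacity. *How much can a dictionary gain by knowing which concepts fire together?*

The gain could plausibly be large. Suppose the concepts form $k$ groups and each input uses one concept per group. If only single supports had to be well conditioned, each group could share one direction, and $k$ dimensions would suffice for groups of any size.

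The experiments of Nelson et al. suggest a small gain. Their conditioning statistic has mean $79/768\approx0.103$ on 80 random atoms in dimension 768. Their regularized iSAE scores between 0.095 and 0.130.

We show that, for aRIP, co-occurrence structure matters almost only through a count. Our contributions are:

- We determine the least dimension in which an **arbitrary support family** admits aRIP, up to a logarithmic factor that depends only on $\delta$ (Theorem 3.3). Neither bound can be improved beyond constants (Proposition 4.1).
- We bound the **number of firing patterns** of an aRIP dictionary, independently of its width and of how the patterns overlap (Theorem 3.4).
- We extend the characterization to **rare failures** of aRIP (Theorem 3.6), and obtain a **reconstruction floor** for every encoder (Corollary 3.7).

## 2 Related Work

RIP on a prescribed family of supports is the basis of model-based compressed sensing. Blumensath and Davies (2009) and Baraniuk et al. (2010) show that a random matrix with about $(k+\log|\mathcal S|)/\delta^2$ rows suffices. Our upper bound is their union bound, applied after setting some concepts aside. Garfinkle and Hillar (2019) use injectivity on unions of two supports to prove that dictionaries are unique.

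The lower bounds we know concern particular families. For all $k$-subsets, these are of order $k\log(K/k)$ (Foucart et al., 2010) and $k/\delta^2$ (Foucart and Rauhut, 2013, Theorem 6.8). Lemma A.1 adapts the proof of the latter. Dirksen and Ullrich (2018) treat block sparsity, and Indyk and Razenshteyn (2013) treat block and tree sparsity for the $\ell_1$ version of RIP. We know of no earlier bound that matches the union bound for every family.

For $k=1$, aRIP asks for nearly orthogonal vectors. The tensor-power argument of Welch (1974) and the rank bound of Alon (2009) give $N\gtrsim\log K/(\delta^2\log(1/\delta))$ for $K^{-1/2}\le\delta\le1/4$. Theorem 3.4 extends this to arbitrary overlapping supports.

One step of our proof converts the size of a set family into weights on its elements. This follows an idea of Talagrand (1994) and Barvinok and Samorodnitsky (2007), who compare the log-size of a family with its maximum random weight. For fixed $\delta$, our lower bound combines that idea with a volume estimate. The dependence on small $\delta$ needs the new argument in Section 3.2.

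In work on superposition, Elhage et al. (2022) observe toy networks that give some features their own dimensions and pack the others together. Prieto et al. (2026) study how correlations shape this geometry. Garg et al. (2026) bound the dimension needed for linear readout of all $k$-sparse inputs.

## 3 Approximate RIP as a Counting Problem

**Sparse autoencoders.** An SAE reconstructs $\mathbf x\in\mathbb R^N$ as $\hat{\mathbf x}=D\mathbf f(\mathbf x)+\mathbf b$. The dictionary $D\in\mathbb R^{N\times K}$ has unit columns, and the encoder $\mathbf f$ is any measurable map. A support is *observed* if $\mathbf f(\mathbf x)$ has that support with positive probability.

**Conditioning.** For $U\subseteq[K]$, write $\delta_U=\|D_U^\top D_U-I\|_{\rm op}$. There are finitely many supports, so the almost-sure condition in Definition 3.3 of Nelson et al. depends only on which supports are observed.

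**Definition 3.1 (aRIP Dimension).** Let $\mathcal S$ be a family of subsets of $[K]$, and let $0<\delta<1$. A dictionary satisfies *aRIP on $\mathcal S$ at level $\delta$* if $\delta_{S\cup S'}\le\delta$ for all $S,S'\in\mathcal S$. We write $N_\delta(\mathcal S)$ for the least $N$ in which such a dictionary exists.

**Definition 3.2 (Pattern Cost).** A *pattern* is any subset of a member of $\mathcal S$, including the empty set. For $C\subseteq[K]$, consider the patterns disjoint from $C$. Let $k_C$ be their largest size and $h_C$ the natural logarithm of their number. The *pattern cost* is
$$
\Psi_\delta(\mathcal S)=\min_{C\subseteq[K]}\left(|C|+\frac{h_C}{\delta^2}\right).
$$

Each concept in $C$ pays for one private dimension. The other concepts share a space whose dimension is set by the number of ways they can fire. Throughout, we write
$$
\Lambda=\Lambda(\delta)=\log\frac1{\delta(1-\delta)}\ \ge\ \log4 .
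$$

### 3.1 The optimal dimension

**Theorem 3.3 (Dimension of aRIP).** *For every family $\mathcal S$ containing a nonempty set and every $0<\delta<1$,*
$$
\frac{\Psi_\delta(\mathcal S)}{300\,\Lambda}\ \le\ N_\delta(\mathcal S)\ \le\ 800\,\Psi_\delta(\mathcal S).
$$
*The upper bound is achieved, with probability at least $1/2$, by orthonormal atoms on a set $C$ and independent uniformly random atoms in their orthogonal complement.*

All proofs are in Appendix A. The gap between the two bounds does not depend on the width, the sparsity or the family.

Let $k$ be the largest support size. Then
$$
\max\{k\log2,\ \log|\mathcal S|\}\le h_\emptyset\le k\log2+\log|\mathcal S|.
$$
Moreover $h_\emptyset\le|C|+h_C$ for every $C$, so $h_\emptyset\le\Psi_\delta\le h_\emptyset/\delta^2$. For each fixed $\delta$ we conclude that, uniformly over all families,
$$
N_\delta(\mathcal S)=\Theta(k+\log|\mathcal S|).
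$$
Thus two families with the same sparsity and the same number of supports need the same dimension, up to a constant, however their supports are arranged.

### 3.2 Counting firing patterns

The main step is the following bound.

**Theorem 3.4 (Pattern Count).** *Suppose $D\in\mathbb R^{N\times K}$ satisfies aRIP at level $\delta$ on a nonempty family $\mathcal F$ of sets of size at most $k$. Then*
$$
\log|\mathcal F|\le(5k+44\,\delta^2N)\log(1/\delta)\qquad\text{if }\delta\le1/8,\tag{1}
$$
$$
\log|\mathcal F|\le5k+N\log\frac{81}{1-\delta}\qquad\text{for every }\delta<1.\tag{2}
$$
*In particular, $\log|\mathcal F|\le(5k+270\,\delta^2N)\Lambda$ for every $0<\delta<1$.*

A natural attempt is to extract supports that overlap in at most $\delta k$ concepts and apply Alon's bound to their images. This loses too much. Such a subfamily has at most $\binom K{\lfloor\delta k\rfloor+1}$ members, so it may retain only an $O(\delta)$ fraction of $\log|\mathcal F|$.

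We instead keep the overlaps and represent each support by a *monomial* in its atoms. The exponent of an atom is proportional to the surprise of finding it in the support, given the earlier concepts. Two monomials then have an inner product that gains a factor $\delta$ for each unit of degree one has outside the other's support. The choice of exponents makes shared degree rare enough that the monomials are nearly orthogonal on average. Comparing with the dimension of a space of symmetric tensors gives (1).

The term $5k$ can be large when many concepts fire together. The next result confines this effect to a small set.

**Theorem 3.5 (Structure).** *If some $D\in\mathbb R^{N\times K}$ satisfies aRIP on $\mathcal S$ at level $\delta$, then there is a set $C$ with*
$$
|C|\le2N,\qquad k_C\le2\delta^2N,\qquad h_C\le280\,\delta^2N\Lambda .
$$
*One may take $C$ to be the union of any maximal collection of disjoint patterns of size $\lfloor2\delta^2N\rfloor+1$.*

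The concepts that receive private dimensions can therefore be chosen greedily from the supports, without seeing $D$.

### 3.3 Rare failures

The almost-sure condition treats all observed supports alike, however unlikely they are. A test on sampled pairs only sees the likely ones.

Let $P$ be a distribution on nonempty supports. Write $N_{\delta,\eta}(P)$ for the least dimension of a dictionary with $\Pr(\delta_{S\cup S'}>\delta)\le\eta$, where $S,S'\sim P$ are independent. Define
$$
\Psi_{\delta,\eta}(P)=\min_{\mathcal S:\,P(\mathcal S)\ge1-\eta}\ \min_{C\subseteq[K]}\left(|C|+\frac{\min\{h_C,\ k_C+\log(1/\eta)\}}{\delta^2}\right),
$$
where $h_C$ and $k_C$ are computed for $\mathcal S$.

**Theorem 3.6 (Rare Failures).** *For $0<\delta<1$, $0<\eta<1/3$ and $\eta'=(\delta\eta)^4/8$,*
$$
N_{\delta,3\eta}(P)\le800\,\Psi_{\delta,\eta}(P),\qquad N_{\delta,\eta'}(P)\ge\frac{\Psi_{\delta,\eta}(P)}{300\,\Lambda}.
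$$

Up to this change of tolerance, allowing failures helps in only two ways. Rare supports can be discarded, and the log-count of patterns is capped at $k_C+\log(1/\eta)$.

### 3.4 Reconstruction error

The identifiability theorem of Nelson et al. needs both aRIP and small reconstruction error. Theorem 3.4 limits the number of linear patches available, so these requirements compete.

Suppose $\mathbf x$ has finite total variance $V=\mathbb E\|\mathbf x-\mathbb E\mathbf x\|^2$ and finite differential entropy $\operatorname{Ent}(\mathbf x)$. Put $\gamma=Ne^{2\operatorname{Ent}(\mathbf x)/N}/(2\pi eV)$, which equals 1 for isotropic Gaussian data. Let $H_2$ denote binary entropy in nats.

**Corollary 3.7 (Reconstruction Floor).** *Let $1\le k<N$ and $\kappa=k/N$. Every $k$-sparse SAE that satisfies aRIP at level $\delta$ on its observed supports obeys*
$$
\left(\frac{\mathbb E\|\mathbf x-\hat{\mathbf x}\|^2}{V}\right)^{1-\kappa}\ge\gamma\,\exp\!\big(-H_2(\kappa)-(10\kappa+540\delta^2)\Lambda\big).
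$$

For example, suppose $\theta=k/N+\delta^2\le1/4$, and apply the corollary at the weaker level $\sqrt\theta$. On isotropic Gaussian data, the SAE explains at most an $O(\theta\log(1/\theta))$ fraction of the variance. This holds for any width and any encoder.

## 4 Examples

**Concepts that always fire.** Suppose each support consists of the same $k-1$ concepts and one other. Then $\Psi_\delta\le k+\delta^{-2}\log(K+1)$, whereas the plain union bound uses order $k/\delta^2$ dimensions or more. The minimization over $C$ is therefore necessary.

**Extremal families.** Each end of Theorem 3.3 is reached by a simple family.

**Proposition 4.1 (Sharpness).** *Fix any $0<\delta<1$.*

1. *Let $M=\lceil4/\delta^2\rceil$ and $k\ge\log M$. The cyclic intervals of length $k$ in $\mathbb Z_{Mk}$ satisfy $N_\delta\ge\Psi_\delta/8$.*
2. *There is a group size $Q$ such that, for every $k$, the supports choosing one concept from each of $k$ groups of size $Q$ satisfy $N_\delta\le4\Psi_\delta/\Lambda$.*

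**Memorization.** Take isotropic Gaussian data and $k=1$. Let the atoms form a $\rho$-net of the sphere with $\rho\le\delta/4$, and encode each input by the atom nearest its direction. The relative squared error is at most $\rho^2$, which can be arbitrarily small.

A pair of inputs violates aRIP only if their directions have inner product above $\delta/2$ in absolute value. This has probability at most $2e^{-\delta^2N/8}$. An SAE can thus escape the floor of Corollary 3.7 through violations that random sampling needs exponentially many pairs to find.

## 5 Discussion

The relaxation from RIP to aRIP saves dimensions when the data produce few firing patterns, or when a small set of concepts accounts for most of them. Private coordinates and random directions capture both savings. Fitting the angles between atoms to the co-occurrence structure, by regularization or any other means, can save a further factor of at most $O(\Lambda)$. The example in the introduction shows that this conclusion depends on constraining *unions* of supports.

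**Limitations.** The constants are not optimized and do not give useful numerical estimates at $N=768$. The upper bound constructs a dictionary, but says nothing about fitting given data or computing the codes. Since aRIP is only one route to identifiability, its failure does not imply that an SAE is unstable.

Although both ends of Theorem 3.3 are attained, we do not locate each family between them. For $k=1$, doing so would close the logarithmic gap for nearly orthogonal vectors, which to our knowledge remains open.

## A Proofs

**Notation.** Let $G=D^\top D$, and let $G_{F,T}$ be its submatrix with rows $F$ and columns $T$. For a vector $w$, write $w(T)=\sum_{j\in T}w_j$. If aRIP holds on $\mathcal S$ and $F,T$ are patterns, then every submatrix of $(G-I)_{F\cup T,F\cup T}$ has operator norm at most $\delta$. In particular, aRIP holds on the family of all patterns.

### A.1 Counting patterns

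The first lemma puts a large total weight on each of many sets, while ensuring that any fixed set rarely captures much of that weight.

**Lemma A.1.** *Let $\mathcal F$ be a family of subsets of $[K]$ of size at most $k$, where $k\ge1$. Suppose $m=\log|\mathcal F|-2k>0$. Then there are a nonempty subfamily $\mathcal F'$ and nonnegative vectors $w^F$, for $F\in\mathcal F'$, such that:*

- *each $w^F$ is supported in $F$ and has total weight $m$;*
- *for $F$ uniform in $\mathcal F'$ and every fixed $T\subseteq[K]$,*
$$
\mathbb E\,e^{w^F(T)}\le2^{|T|+1}.\tag{3}
$$

*Proof.* Draw $F$ uniformly from $\mathcal F$, and let $p_j=\Pr(j\in F\mid F\cap[j-1])$. If $j\in F$, set $\ell_j=\log(1/p_j)$ and $r_j=0$. Otherwise set $\ell_j=0$ and $r_j=\log(1/(1-p_j))$. By the chain rule, every outcome satisfies
$$
\ell([K])+r([K])=\log|\mathcal F|.
$$

**Claim.** With probability at least $1/2$, we have $\ell([K])\ge m$.

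**Proof of claim.** Since $(1-p)\log\frac1{1-p}\le p$, we have $\mathbb E\,r([K])\le\sum_j\mathbb Ep_j=\mathbb E|F|\le k$. By Markov's inequality, $r([K])\le2k$ with probability at least $1/2$.

**Claim.** For every fixed $T$, we have $\mathbb E\,e^{\ell(T)}\le2^{|T|}$.

**Proof of claim.** The value $\ell_j$ is determined by $F\cap[j]$. Given $F\cap[j-1]$, the mean of $e^{\ell_j}$ is $2-p_j$ if $p_j>0$, and is 1 otherwise. Take conditional expectations over the elements of $T$ in decreasing order.

Let $\mathcal F'$ be the event in the first claim. Conditioning on it at most doubles the expectation in the second claim. Finally, let $w^F$ be $\ell$ scaled down to total weight $m$. ∎

**Proof of Theorem 3.4.** The bounds are immediate if $k=0$ or $\log|\mathcal F|\le2k$. Otherwise take $m$, $\mathcal F'$ and $w^F$ from Lemma A.1.

We first prove (1), so let $\delta\le1/8$. Put $L=\log(\delta^{-2})$ and $q=\lceil m/L\rceil-k$. We will show that
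$$
q\le\max\{k,\ 22\delta^2N\}.\tag{4}
$$
We may assume $q\ge k+1$. For $F\in\mathcal F'$, the integer $\sum_j\lfloor w_j^F/L\rfloor$ is at least $m/L-k$, and hence at least $q$. We can therefore choose integers $0\le a_j^F\le w_j^F/L$ with sum $q$.

Let $\mathbf u_F\in(\mathbb R^F)^{\otimes q}$ be the normalized sum of all tensors $\mathbf e_{j_1}\otimes\cdots\otimes\mathbf e_{j_q}$ in which each $j$ occurs exactly $a_j^F$ times. Define
$$
\mathbf v_F=\frac{D_F^{\otimes q}\mathbf u_F}{\|D_F^{\otimes q}\mathbf u_F\|}.
$$
By aRIP, the squared denominator is at least $(1-\delta)^q$. Every $\mathbf v_F$ is a symmetric tensor of order $q$ over $\mathbb R^N$. These tensors form a space of dimension
$$
R=\binom{N+q-1}q\le\big(e(1+N/q)\big)^q.
$$

**Claim.** For all $F,T\in\mathcal F'$, we have $\langle\mathbf v_F,\mathbf v_T\rangle^2\le(3\delta^2)^q\,e^{w^F(T)}$.

**Proof of claim.** Write $G_{F,T}=\Theta B$, where $\Theta$ is diagonal with entries 1 on $F\cap T$ and $\delta$ on $F\setminus T$. The matrix $B$ has two blocks of rows. The block $G_{F\cap T,T}$ has norm at most $1+\delta$. The block $\delta^{-1}G_{F\setminus T,T}$ has norm at most 1, because $G_{F\setminus T,T}$ is a submatrix of $(G-I)_{F\cup T,F\cup T}$. Hence $\|B\|_{\rm op}^2\le(1+\delta)^2+1$.

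Every term of $\mathbf u_F$ has exactly $q-a^F(T)$ factors indexed outside $T$. Thus $\Theta^{\otimes q}\mathbf u_F=\delta^{q-a^F(T)}\mathbf u_F$, and
$$
\langle D_F^{\otimes q}\mathbf u_F,\ D_T^{\otimes q}\mathbf u_T\rangle
=\langle\mathbf u_F,\ (\Theta B)^{\otimes q}\mathbf u_T\rangle
=\delta^{q-a^F(T)}\langle\mathbf u_F,\ B^{\otimes q}\mathbf u_T\rangle .
$$
Squaring and normalizing gives
$$
\langle\mathbf v_F,\mathbf v_T\rangle^2\le\delta^{2q}\,e^{La^F(T)}\left(\frac{(1+\delta)^2+1}{(1-\delta)^2}\right)^q.
$$
The fraction is at most $145/49<3$, and $La^F(T)\le w^F(T)$. This proves the claim.

Now let $F,T$ be independent and uniform in $\mathcal F'$. The matrix $A=\mathbb E\,\mathbf v_F\mathbf v_F^\top$ has trace 1 and rank at most $R$, so $\operatorname{tr}(A^2)\ge1/R$. Using the claim, (3) and $q\ge k+1$,
$$
\frac1R\le\operatorname{tr}(A^2)=\mathbb E\langle\mathbf v_F,\mathbf v_T\rangle^2\le(3\delta^2)^q\,2^{k+1}\le(6\delta^2)^q.
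$$
Taking $q$th roots gives $1\le6e\delta^2(1+N/q)$. Therefore
$$
q\le\frac{6e\,\delta^2N}{1-6e/64}\le22\delta^2N,
$$
which proves (4). Consequently
$$
\log|\mathcal F|=m+2k\le L(2k+22\delta^2N)+2k.
$$
Since $L=2\log(1/\delta)$ and $\log(1/\delta)>2$, this gives (1).

We now prove (2), for any $\delta<1$. Define unit vectors $\mathbf z^F$ by $z_j^F=\sqrt{w_j^F/m}$. Their images $D\mathbf z^F$ lie in the ball of radius $\sqrt2$. By the usual volume bound, this ball can be covered by at most $J=(9/\sqrt{1-\delta})^N$ balls of radius $\sqrt{(1-\delta)/8}$. Assign each image to one ball containing it.

**Claim.** If $D\mathbf z^F$ and $D\mathbf z^T$ are assigned to the same ball, then $w^F(T)\ge m/2$.

**Proof of claim.** Their squared distance is at most $(1-\delta)/2$, so aRIP on $F\cup T$ gives $\|\mathbf z^F-\mathbf z^T\|^2\le1/2$. The coordinates outside $T$ alone contribute $1-w^F(T)/m$ to this squared norm.

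Independent uniform $F,T\in\mathcal F'$ are assigned to the same ball with probability at least $1/J$. By the claim, (3) and Markov's inequality, this probability is at most $2^{k+1}e^{-m/2}$. Hence
$$
m\le2(k+1)\log2+2\log J\le3k+N\log\frac{81}{1-\delta},
$$
which is (2).

The final assertion follows from (1) when $\delta\le1/8$. When $\delta>1/8$, it follows from (2), using $N\le64\delta^2N$ and $\log\frac{81}{1-\delta}\le\log81+\Lambda\le4.2\Lambda$. ∎

### A.2 The optimal dimension

The second lemma shows that large disjoint patterns cannot cover many concepts.

**Lemma A.2.** *Suppose $D$ satisfies aRIP on $\mathcal S$ at level $\delta$. If $F_1,\dots,F_M$ are disjoint patterns, each of size $s>2\delta^2N$, then $Ms\le2N$.*

*Proof.* Let $C$ be their union and $n=Ms$. The matrix $G_{C,C}$ has unit diagonal and rank at most $N$, so
$$
\|G_{C,C}-I\|_{\rm Fr}^2=\|G_{C,C}\|_{\rm Fr}^2-n\ge n^2/N-n.
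$$
Each column of $G_{C,C}-I$ splits into $M$ pieces, one for each $F_i$, and aRIP bounds the norm of each piece by $\delta$. The left side is therefore at most $nM\delta^2=n^2\delta^2/s\le n^2/(2N)$. Rearranging gives $n\le2N$. ∎

**Proof of Theorem 3.5.** Choose $C$ as in the statement. Lemma A.2 gives $|C|\le2N$, and maximality gives $k_C\le2\delta^2N$. Applying Theorem 3.4 to the patterns disjoint from $C$ gives $h_C\le(10+270)\delta^2N\Lambda$. ∎

The third lemma is the standard estimate for random atoms.

**Lemma A.3.** *Let $0<\beta<1$ and $n\ge144(k+\log(2/\beta))/\delta^2$. A set $U$ of at most $2k$ independent uniform unit vectors in $\mathbb R^n$ satisfies $\delta_U\le\delta$ with probability at least $1-\beta$.*

*Proof.* We use Theorem II.13 of Davidson and Szarek (2001). For an $n\times u$ matrix with independent $\mathcal N(0,1/n)$ entries and $u\le n$, it states that all singular values lie within $\epsilon=(\sqrt u+t)/\sqrt n$ of 1, with probability at least $1-2e^{-t^2/2}$.

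Taking $u\le2k$ and $t^2=2\log(2/\beta)$ gives $\epsilon\le\delta/6$. On this event, the column norms also lie within $\epsilon$ of 1. After normalizing the columns, the squared singular values lie in $[1/\tau,\tau]$, where $\tau=(1+\epsilon)^2/(1-\epsilon)^2\le1+\delta$. ∎

**Proof of Theorem 3.3.** Theorem 3.5 with $N=N_\delta(\mathcal S)$ gives $\Psi_\delta\le2N+280N\Lambda\le300N\Lambda$. This is the lower bound.

For the upper bound, choose a minimizing $C$ and give its concepts orthonormal atoms. If $h_C=0$, all supports lie in $C$, so $|C|$ dimensions suffice and the unused atoms are arbitrary.

Otherwise $h_C\ge k_C\log2\ge\log2$. Draw the remaining atoms at random in an orthogonal space of dimension
$$
n=\lceil785\,h_C/\delta^2\rceil\le800\,h_C/\delta^2.
$$
Put $\beta=e^{-2h_C}/2$. Then $k_C+\log(2/\beta)\le5.45\,h_C$, so Lemma A.3 applies to each union of two patterns disjoint from $C$. There are at most $e^{2h_C}$ such unions. With probability at least $1/2$, all of them satisfy $\delta_U\le\delta$. Adding atoms from $C$ only appends an identity block to the Gram matrix, so aRIP holds on $\mathcal S$. ∎

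### A.3 Rare failures

**Proof of Theorem 3.6.** For the upper bound, take a minimizing pair $(\mathcal S,C)$. If the inner minimum is $h_C$, use the construction above. Otherwise $k_C\ge1$, and we use the same construction with
$$
n=\lceil144(k_C+\log(2/\eta))/\delta^2\rceil\le800(k_C+\log(1/\eta))/\delta^2.
$$
By Lemma A.3 and averaging, some outcome fails on pairs from $\mathcal S$ of total probability at most $\eta$. In both cases, pairs with a member outside $\mathcal S$ add at most $2\eta$.

For the lower bound, let $D\in\mathbb R^{N\times K}$ fail with probability at most $\eta'$. We reduce to exact aRIP by sampling.

**Claim.** Let $2\le M\le2/(\delta^2\eta)$. Draw $S_1,\dots,S_M$ in turn, each from $P$ conditioned on an event that may depend on the earlier draws and has probability at least $\eta/2$. Then, with positive probability, $D$ satisfies aRIP on $\{S_1,\dots,S_M\}$.

**Proof of claim.** For $i<j$, the law of $(S_i,S_j)$ is bounded by $4/\eta^2$ times $P\otimes P$. The expected number of failing pairs is therefore at most $\binom M2\,4\eta'/\eta^2<1$. Since $M\ge2$, the conditions on these pairs imply those on single supports.

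**Claim.** There is a set $C$ with $|C|\le2N$ such that $\mathcal S_1=\{S:|S\setminus C|\le2\delta^2N\}$ has probability at least $1-\eta/2$.

**Proof of claim.** Suppose not. Put $s=\lfloor2\delta^2N\rfloor+1$ and $M=\lfloor2N/s\rfloor+1$, so that $2\le M\le\delta^{-2}+1$. Starting from $C=\emptyset$, draw a support conditioned on having at least $s$ elements outside $C$, and add $s$ of them to $C$. Repeat this $M$ times.

Before each draw we have $|C|\le2N$, so the conditioning event has probability above $\eta/2$. By the first claim, some outcome is an aRIP family with $M$ disjoint patterns of size $s$. Since $Ms>2N$, this contradicts Lemma A.2.

Fix this $C$ and let $H=280\delta^2N\Lambda$. If $\log(1/\eta)\le H$, the pair $(\mathcal S_1,C)$ gives $\Psi_{\delta,\eta}\le4N+280N\Lambda$, as required. We may therefore assume $e^H<1/\eta$.

**Claim.** Some $\mathcal S\subseteq\mathcal S_1$ has $P(\mathcal S)\ge1-\eta$ and $h_C\le H$.

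**Proof of claim.** Suppose not. We draw $M=\lfloor e^H\rfloor+1$ supports from $\mathcal S_1$, noting that $2\le M\le2/\eta$. While the supports drawn so far have $h_C\le H$, consider the members $S$ of $\mathcal S_1$ for which $S\setminus C$ lies in an earlier draw. They also have $h_C\le H$, so their total probability is below $1-\eta$. Condition the next draw on the rest of $\mathcal S_1$, which has probability above $\eta/2$. For the first draw, and once $h_C>H$, condition only on $\mathcal S_1$.

Each draw adds a new pattern disjoint from $C$ until $h_C>H$. Hence every outcome ends with $h_C>H$. By the first claim, some outcome satisfies aRIP. It has $k_C\le2\delta^2N$, so Theorem 3.4 gives $h_C\le H$, a contradiction.

The last claim gives $\Psi_{\delta,\eta}\le2N+280N\Lambda\le300N\Lambda$. ∎

### A.4 Reconstruction error

**Proof of Corollary 3.7.** Let $\varepsilon=\mathbb E\|\mathbf x-\hat{\mathbf x}\|^2/V$, and let $S\in\mathcal S$ be the random support. For each support, fix an orthogonal projector $\Pi_S$ of rank $k$ whose range contains the columns of $D_S$. Given $S$, the map
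$$
\mathbf x\mapsto\big(\Pi_S(\mathbf x-\mathbb E\mathbf x),\ (I-\Pi_S)(\mathbf x-\mathbf b)\big)
$$
is an affine isometry. Averaged over $S$, its components have second moments at most $V$ and $\varepsilon V$. The second bound holds because $(I-\Pi_S)(\mathbf x-\mathbf b)=(I-\Pi_S)(\mathbf x-\hat{\mathbf x})$.

Conditioning on $S$ lowers entropy by at most $\log|\mathcal S|$. The Gaussian maximum-entropy bound and Jensen's inequality then give
$$
\operatorname{Ent}(\mathbf x)\le\log|\mathcal S|+\frac k2\log\frac{2\pi eV}k+\frac{N-k}2\log\frac{2\pi e\,\varepsilon V}{N-k}.
$$
Equivalently, $\log\gamma\le\frac2N\log|\mathcal S|+H_2(\kappa)+(1-\kappa)\log\varepsilon$. Theorem 3.4 completes the proof. ∎

### A.5 Sharpness

**Proof of Proposition 4.1.** For the intervals, $h_\emptyset\le\log(Mk2^k)\le3k$, so $\Psi_\delta\le3k/\delta^2$. Let $N=N_\delta$ and take $C$ from Theorem 3.5. Among $M$ disjoint intervals, one contains at most $2N/M\le\delta^2N/2$ elements of $C$. It contains at most $2\delta^2N$ other elements. Hence $k\le\frac52\delta^2N$, and $\Psi_\delta\le8N$.

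For the groups, suppose $C$ leaves $m_i$ concepts in group $i$. Then $h_C=\sum_i\log(1+m_i)$. The cost is concave in each $m_i$, so
$$
\Psi_\delta=k\min\{Q,\ \delta^{-2}\log(1+Q)\}.
$$
If $\mathbb R^n$ contains $Q$ unit vectors with absolute inner products at most $\delta$, then $N_\delta\le kn$. Indeed, we can place the groups in orthogonal copies of $\mathbb R^n$, and a union of two supports uses at most two atoms from each.

Suppose first that $\delta\le1/2$. Choose a power of four $n$ with $\delta^{-2}\le n<4\delta^{-2}$. In such dimensions there are $n/2+1$ real orthonormal bases whose cross inner products are all $\pm n^{-1/2}$ (Calderbank et al., 1997). We may therefore take $Q=n^2/2\ge\delta^{-4}/2$. Both $\delta^2Q$ and $\log(1+Q)$ are at least $\log(2/\delta)\ge\Lambda$. Thus $\Psi_\delta\ge k\Lambda/\delta^2\ge\Lambda N_\delta/4$.

Suppose now that $\delta>1/2$. Put $\phi=\arccos\delta$, and take $Q=\lfloor\pi/\phi\rfloor$ equally spaced lines in the plane, so that $N_\delta\le2k$. Since $1-\delta\ge2\phi^2/\pi^2$, we have $(1+Q)^2\ge2/(1-\delta)\ge e^\Lambda$. Thus $\Psi_\delta\ge k\log(1+Q)\ge k\Lambda/2\ge\Lambda N_\delta/4$. ∎
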